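# Overparameterization of deep ResNet: a doubly exponential law for depth and width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network (ResNet) trained by gradient flow follows its mean-field limit up to training time $S$ if its depth and width exceed a threshold depending on $S$. We determine the worst-case growth of this threshold in the setting of Ding, Chen, Li and Wright: it is $\exp(\exp(\Theta(\sqrt S)))$, for both depth and width. At a fixed depth $L$, the width threshold is $\exp\big((1+\sqrt S/L)^{\Theta(L)}\big)$. Below the threshold, the finite network can be trapped forever although the limit reaches zero loss. For each $\gamma\in(0,1)$, we also construct one problem whose limiting loss decays like $s^{-\gamma}$, but which requires depth and width $\exp(\exp(c\,\epsilon^{-(1-\gamma)/(2\gamma)}))$ to reach loss $\epsilon$. This exponent is optimal, and a single exponential suffices when $\gamma\ge1$. The double exponential also occurs with a linear readout and, in a separate example, with conventional smoothed ReLU blocks.

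## 1 Introduction

A mean-field explanation of training has two parts: the limiting flow reaches a small loss, and a finite network follows that flow. Ding, Chen, Li and Wright (2022), cited below as DCLW, made the second part rigorous for ResNets with $L$ layers and $M$ neurons per layer. By their Theorem 6, at each training time up to $S$ the two losses differ by at most $\epsilon$, with probability at least $1-\eta$, provided
$$
M>\frac{C(S)}{\epsilon^2\eta},\qquad L>\frac{C(S)}{\epsilon}. \tag{1}
$$
They interpret this as an algebraic dependence of the size on the accuracy. A smaller target loss requires longer training, however, and the growth of $C(S)$ is left unspecified.

*How large must the network be once the training time is counted?*

We show that the answer is doubly exponential. Energy dissipation lets the parameters travel a distance of order $\sqrt S$. A deep network can turn this distance into an amplification $e^{c\sqrt S}$, which can then become the growth *rate* of an instability.

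Our examples realize all three effects together. The loss landscape is a staircase with a narrow ramp along its middle. The limiting flow stays on the ramp by an exact cancellation. A finite network misses the cancellation by about $1/L+1/\sqrt M$, leaves the ramp, and stops on a step.

Sections 2 and 3 fix the model and assumptions. Section 4 states the main results, and Section 5 gives the stability estimate behind the upper bounds. Proofs are in the appendix.

Two lines of earlier work are closest to ours. The first concerns deep limits on a fixed training horizon. Following the formulation of Lu et al. (2020) and the estimate (1), Chizat (2025) obtained the error $O(1/L+1/\sqrt{LM})$ for independent initialization, and Chaintron et al. (2026) included the limit of large embedding dimension. Their constants depend on the horizon. Gibson and Reisinger (2026) note that naive estimates for attention layers produce iterated exponentials. We know of no earlier example showing that an iterated exponential is necessary in such a limit.

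The second line concerns long-time behavior with one hidden layer, where Grönwall's inequality gives a single exponential (Mei et al., 2018). Glasgow and Bruna (2026) obtain polynomial width when the limiting loss decays faster than $s^{-2}$, and ask about extensions to ResNets. For decay $s^{-\gamma}$ with $\gamma<2$, Wang and Yang (2026) prove the sharp prediction error $(\log M)^{-\gamma/(2-\gamma)}$, using examples in which the finite network fits earlier than its limit.

Amplifying sampling noise along an unstable direction is the mechanism in that work and in Han-Kwan and Nguyen (2016). Here depth makes the rate of amplification itself grow exponentially, and the resulting failure is permanent.

## 2 ResNet and gradient descent

The network and its cost are
$$
z_{l+1}=z_l+\frac1{ML}\sum_{m=1}^M f(z_l,\theta_{l,m}),\quad z_0=x,\qquad
E=\tfrac12\,\mathbb E_{x\sim\mu}\big(g(z_L)-y(x)\big)^2,
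$$
where $z_l\in\mathbb R^d$ and $\theta_{l,m}\in\mathbb R^k$. As in DCLW, $\theta_{l,m}$ starts at $\theta^0(l/L,\omega_m)$. Here $\theta^0(t,\omega)$ is a continuous random path on $[0,1]$, and $\omega_1,\dots,\omega_M$ are independent samples from a probability space $\Omega$.

### 2.1 The continuous and mean-field limits

We use the $L^2$ description of the parameters, as in Chizat (2025). A parameter is a function $\theta\in L^2([0,1]\times\Omega;\mathbb R^k)$, with norm $\|\theta\|$. At finite depth it equals $\theta_l$ on $[l/L,(l+1)/L)$. The state and adjoint satisfy
$$
z_{l+1}=z_l+\tfrac1L\mathbb E_\omega f(z_l,\theta_l),\qquad
p_l=\big(I+\tfrac1L\mathbb E_\omega\partial_zf(z_l,\theta_l)\big)^\top p_{l+1}, \tag{2}
$$
with $p_L=(g(z_L)-y)\nabla g(z_L)$. The cost $E_L$ has gradient $\nabla E_L(\theta)_l=\mathbb E_x\,\partial_\theta f(z_l,\theta_l)^\top p_{l+1}$.

For $L=\infty$, the recursions become the corresponding differential equations. For finite $M$, the space $\Omega$ is replaced by the uniform measure on the $M$ samples. Training follows
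$$
\dot\theta=-\nabla E_L(\theta)-2\kappa e^{-s}\theta, \tag{3}
$$
where a dot denotes $\mathrm d/\mathrm ds$. The choice $\kappa=1$ gives the regularized flow of DCLW, and $\kappa=0$ gives plain gradient flow. Our results cover both unless stated otherwise.

We write $\mathcal E_{L,M}(s)$ for the loss along (3). When $L=M=\infty$, the law of $\theta(s;t,\cdot)$ is the solution $\rho(\cdot,t,s)$ of the PDE in DCLW.

### 2.2 Contributions

- **Contribution 1.** We find the sharp order of $\log\log C(S)$ in (1), and its analogue at every finite depth (Theorems 1 and 2).
- **Contribution 2.** We find the worst-case size needed to reach loss $\epsilon$ when the limiting loss decays like $s^{-\gamma}$ with $\gamma<1$ (Theorem 3).
- **Contribution 3.** We show that neither a linear readout nor a conventional block removes the double exponential (Theorem 4).

## 3 Notations, assumptions, and definitions

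Write
$$
\exp_2(x)=\exp(e^x),\qquad \Phi_L(R)=L\log(1+R/L),\qquad \Phi_\infty(R)=R.
$$
Positive constants $c,C$ may change from line to line and never depend on $L$, $M$ or $S$. The symbol $\asymp$ means equality up to such constants.

A *smoothed ReLU* is a smooth function $\sigma$ with $0\le\sigma'\le1$, $\sigma'=0$ on $(-\infty,0]$, and $\sigma(x)=x$ for $x\ge1/2$. It satisfies $x_+\le\sigma(x)\le x_++1/2$ and can be arbitrarily close to the ReLU.

**Assumption 3.1.** The functions $f,g$ are $C^2$, and for some $C_0\ge1$:

1. $|f(0,0)|\le C_0$, and $|\partial_z^i\partial_\theta^jf|\le C_0(1+|\theta|)^i(1+|z|)^j$ for $1\le i+j\le2$.
2. $|g(0)|,|\nabla g|,|\nabla^2g|\le C_0$, and $|x|,|y(x)|\le C_0$ on the support of $\mu$.
3. $\sup_t\mathbb E|\theta^0(t)|^2\le C_0$, and for all finite $L,M$,
$$
\mathbb E\int_0^1\big|\theta^0(t)-\theta^0(\lfloor Lt\rfloor/L)\big|^2\mathrm dt\le\frac{C_0}{L^2},\qquad
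\mathbb P\Big(\sup_t\frac1M\sum_m|\theta^0(t,\omega_m)|^2>C_0\Big)\le\frac{C_0}M .
$$

We call a problem *regular* if it satisfies all hypotheses of DCLW's Theorem 6. Beyond items 1 and 2, these require:

- the bound in item 1 with $|\theta|^i$ in place of $(1+|\theta|)^i$;
- density of the averages $\int f(\cdot,\theta)\,\mathrm d\rho$, over probability measures with finite second moment, among continuous vector fields on each ball;
- $\inf|\nabla g|>0$, $y\in C^2$, and a bounded density for $\mu$;
- limit-admissibility of $\theta^0$. This is item 3 with the mean-square discretization bound required of the empirical average, with probability at least $1-C_0/M$.

By the law of large numbers, regular problems satisfy Assumption 3.1.

## 4 The size needed to follow the gradient flow

In this section $\mathcal E_{L,M}$ has finite depth $L$. Infinite width is allowed in Theorems 2(a) and 3(b).

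### 4.1 Dependence on the training time

**Theorem 1.** *Under Assumption 3.1 there is $C=C(C_0,d,k)$ such that the following hold for $S\ge1$, $s\le S$ and $\epsilon,\eta\in(0,1]$.*

*(a) If $M\ge\exp_2(C\sqrt S)/(\epsilon^2\eta)$ and $L\ge\exp_2(C\sqrt S)/\epsilon$, then*
$$
\mathbb P\big(|\mathcal E_{L,M}(s)-\mathcal E_{\infty,\infty}(s)|\le\epsilon\big)\ge1-\eta .
$$

*(b) For any $L$, the same holds with $\mathcal E_{L,\infty}$ in place of $\mathcal E_{\infty,\infty}$ if $M\ge\exp_2(C\Phi_L(\sqrt S))/(\epsilon^2\eta)$.*

Both bounds are attained, even for a constant error and unlimited training of the finite network.

**Theorem 2.** *There are absolute constants $c,C_0,S_0$ such that, for every $S\ge S_0$, the following regular problems exist. They have fixed dimensions $d,k$ and satisfy Assumption 3.1 with constant $C_0$.*

*(a) There is a problem whose limiting flow converges to a zero-loss state, with $\mathcal E_{\infty,\infty}(s)\le1/32$ for all $s\ge S$, such that*
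$$
\mathbb P\Big(\inf_{s\ge0}\mathcal E_{L,M}(s)\ge\tfrac12\Big)\ge1-\frac1N \tag{4}
$$
*whenever $\min(L,M)\le N:=\exp_2(c\sqrt S)$.*

*(b) For each $L\ge1$, there is a problem with $\mathcal E_{L,\infty}(s)\le1/32$ for all $s\ge S$, such that (4) holds whenever $M\le N:=\exp_2(c\Phi_L(\sqrt S))$.*

Thus the guaranteed lifetime of the mean-field description is of order $(\log\log\min(L,M))^2$. For fixed $L$ and large $S$, the required width is $\exp(S^{\Theta(L)})$. The full double exponential appears once $L$ is of order $\sqrt S$.

### 4.2 Main result: dependence on the accuracy

The readout $g$ in Theorem 2 depends on $S$. The next lower bound concerns a single problem. Constants may now depend on $\gamma$.

**Theorem 3.** *(a) Suppose Assumption 3.1 holds and $\mathcal E_{\infty,\infty}(s)\le C_0s^{-\gamma}$. Let $\epsilon\le1/2$ and $S=(2C_0/\epsilon)^{1/\gamma}$. Then $\mathbb P(\mathcal E_{L,M}(S)\le\epsilon)\ge1-\eta$ provided*
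$$
\min(L,\eta M)\ge
\begin{cases}
\exp_2\big(C\epsilon^{-(1-\gamma)/(2\gamma)}\big),&0<\gamma<1,\\
\exp(\epsilon^{-C}),&\gamma\ge1.
\end{cases}
$$

*(b) For each $\gamma\in(0,1)$ there is a regular problem with $\mathcal E_{\infty,\infty}(s)\asymp(1+s)^{-\gamma}$ such that, for all large $N$ and all $L,M$ with $\min(L,M)\le N$,*
$$
\mathbb P\Big(\inf_{s\ge0}\mathcal E_{L,M}(s)\ge c\,(\log\log N)^{-2\gamma/(1-\gamma)}\Big)\ge1-\frac1N. \tag{5}
$$

Solving (5) for $N$ gives the exponent in part (a). Polynomial training time in the limit therefore does not imply polynomial, or even exponential, network size.

### 4.3 Linear readouts and conventional blocks

**Theorem 4.** *Let $\kappa=0$ and $\gamma\in(0,1)$. There are two problems, each with one training point and with $\mathcal E_{\infty,\infty}(s)\asymp(1+s)^{-\gamma}$, having the following properties.*

*(a) The first satisfies Assumption 3.1, has a linear readout $g$, and satisfies (5) whenever $N=\min(L,M)$ is large.*

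*(b) The second has $d=2$ and the block $f(z,\theta)=U\sigma(W\cdot(z,1))$, where $\sigma$ is any smoothed ReLU and all entries of $U,W$ are trained. Its readout has bounded $C^2$ norm. For every $L$ and all large $M$,*
$$
\mathbb P\Big(\inf_{s\ge0}\mathcal E_{L,M}(s)\ge c\,(\log\log M)^{-\gamma/(1-\gamma)}\Big)\ge1-M^{-1/2}.
$$

The block in part (b) grows quadratically in $\theta$ and lies outside Assumption 3.1. Matching its limiting loss at time $S$, up to a constant factor, requires $\log\log M\ge cS^{1-\gamma}$. Taking $\gamma<1/2$ shows that Theorem 1 does not extend to this block.

## 5 Well-posedness and stability of the gradient flow

The upper bounds depend only on the distance traveled by the infinite-width flow. Along that flow, define
$$
D_L(S)=1+\int_0^S\|\nabla E_L(\theta(s))\|\,\mathrm ds .
$$

**Proposition 5.** *Under Assumption 3.1, equation (3) has a unique global solution. Let $S\ge1$, $s\le S$ and $\epsilon\in(0,1]$.*

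*(a) For all $L,M$,*
$$
\mathbb P\big(|\mathcal E_{L,M}(s)-\mathcal E_{L,\infty}(s)|>\epsilon\big)\le\frac{\exp\big(Se^{C\Phi_L(D_L(S))}\big)}{M\epsilon^2}.
$$

*(b) If $L\ge Q:=\exp(Se^{CD_\infty(S)})$, then $|\mathcal E_{L,\infty}(s)-\mathcal E_{\infty,\infty}(s)|\le Q/L$ and $D_L(S)\le D_\infty(S)+1$.*

## 6 Conclusion

The constant in (1) can be taken to be $\exp_2(C\sqrt S)$, and under the same hypotheses only $C$ can be improved.

The lower bounds are worst-case statements: each example uses a designed activation or a designed readout. They do not satisfy the full-support hypothesis that DCLW use to prove zero limiting loss; we verify zero limiting loss directly. It remains open whether a conventional block together with a linear readout can produce the double exponential, and whether the exponent in Theorem 4(b) is optimal.

## Appendix

Appendix A proves the upper bounds. Appendix B constructs the landscape and proves a trapping lemma. Appendices C and D apply that lemma to the examples.

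## A Proofs of Proposition 5, Theorem 1 and Theorem 3(a)

### A.1 A priori estimates

Fix $R\ge1$ and let $\Lambda$ denote $e^{C\Phi_L(R)}$, with $C$ allowed to change. The function $\Phi_L$ is concave, vanishes at zero, and satisfies $\log(1+R)\le\Phi_L(R)\le R$. Thus $\Lambda$ absorbs constants, powers of $R$, and the replacement of $R$ by $CR$. Put $m_l=1+(\mathbb E_\omega|\theta_l|^2)^{1/2}$.

**Lemma 6.** *Let $\|\theta\|,\|\theta'\|\le CR$, with states and adjoints $z,p$ and $z',p'$.*

1. *Pointwise, $|z|,|p|,|\nabla E_L(\theta)|\le\Lambda$.*
2. *Even if $\theta,\theta'$ are defined on different probability spaces, $\sup_t(|z-z'|+|p-p'|)\le\Lambda\Delta(x)$, where*
$$
\Delta(x)=\sum_{i=0}^1\int_0^1\big|\mathbb E\,\partial_z^if(z,\theta)-\mathbb E\,\partial_z^if(z,\theta')\big|\,\mathrm dt .
$$
3. *On a common space, $|E_L(\theta)-E_L(\theta')|+\|\nabla E_L(\theta)-\nabla E_L(\theta')\|\le\Lambda\|\theta-\theta'\|$.*
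4. *For finite $L$, $|E_L(\theta)-E_\infty(\theta)|+\|\nabla E_L(\theta)-\nabla E_\infty(\theta)\|\le e^{CR}\max_lm_l/L$.*

*Proof.* We treat finite $L$. For $L=\infty$, items 1–3 follow in the same way from the integral form of Grönwall's inequality.

Assumption 3.1 gives $|f|\le C(1+|\theta|)(1+|z|)$. The arithmetic–geometric mean inequality gives
$$
\prod_l(1+Cm_l/L)\le(1+CR/L)^L\le\Lambda .
$$
Applying this to (2) proves item 1.

For item 2, let $\Delta_l$ be the full integrand of $\Delta$ on layer $l$. Then
$$
\begin{aligned}
|z_{l+1}-z'_{l+1}|&\le(1+Cm'_l/L)|z_l-z'_l|+\Delta_l/L,\\
|p_l-p'_l|&\le(1+Cm'_l/L)|p_{l+1}-p'_{l+1}|+\Lambda\big(\Delta_l+(m'_l)^2|z_l-z'_l|\big)/L .
\end{aligned}
$$
Also $|p_L-p_L'|\le\Lambda|z_L-z_L'|$ and $L^{-1}\sum_l(m_l')^2\le CR^2$. Iteration proves item 2.

For item 3,
$$
\Delta\le\Lambda\int_0^1\mathbb E\big[(1+|\theta|+|\theta'|)|\theta-\theta'|\big]\mathrm dt\le\Lambda\|\theta-\theta'\|.
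$$
Combine this with item 2 and the pointwise bound
$$
|\partial_\theta f(z,\theta)^\top p-\partial_\theta f(z',\theta')^\top p'|
\le\Lambda\big(|\theta-\theta'|+(1+|\theta|)|z-z'|+|p-p'|\big). \tag{6}
$$

For item 4, the continuous state and adjoint vary by at most $e^{CR}m_l/L$ on layer $l$. Their grid values therefore satisfy (2) with defects at most $e^{CR}m_l^3/L^2$. These defects sum to at most $e^{CR}\max_lm_l/L$. The iteration used for item 2, followed by (6), finishes the proof. ∎

Item 3 gives local existence and uniqueness for (3). Along the flow,
$$
\frac{\mathrm d}{\mathrm ds}\big(E_L(\theta)+\kappa e^{-s}\|\theta\|^2\big)\le-\|\dot\theta\|^2, \tag{7}
$$
which excludes blow-up. When $\|\theta(0)\|\le C$, it gives
$$
\int_0^\infty\|\dot\theta\|^2\le C,\qquad \|\theta(s)\|\le C\sqrt{1+s}. \tag{8}
$$
In particular, $D_L(S)\le C+\int_0^S\|\dot\theta\|\le C\sqrt S$ for $S\ge1$.

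### A.2 Proof of Proposition 5

*(a)* We use the classical particle coupling, as DCLW do. Set $R=D_L(S)$. Let $\theta$ be the infinite-width flow, $\widetilde\Theta$ its restriction to the $M$ samples, and $\Theta$ the finite-width flow.

Weight decay does not increase the norm of a neuron. Hence its $L^2_t$ norm grows on $[0,S]$ by at most
$$
Y(\omega)=\int_0^S\|\nabla E_L(\theta(s))(\cdot,\omega)\|_{L^2_t}\,\mathrm ds .
$$
Minkowski's inequality gives $\mathbb EY^2\le R^2$. Thus $\|\theta\|\le CR$, and Lemma 6 gives $Y\le\Lambda S$. By Chebyshev's inequality and Assumption 3.1, $\|\widetilde\Theta\|\le CR$ throughout $[0,S]$, outside an event of probability at most $\Lambda S^4/M$.

Let $\bar\Delta(s)=\mathbb E_x\Delta(x)$ for the pair $\theta(s),\widetilde\Theta(s)$. The state of $\theta$ is deterministic and the samples are independent, so $\mathbb E\bar\Delta(s)^2\le\Lambda/M$.

Outside the exceptional event, Lemma 6 and (6) show that $\widetilde\Theta$ solves the finite-width equation up to an error of norm at most $\Lambda\bar\Delta$. As long as $\|\Theta-\widetilde\Theta\|\le1$, Grönwall's inequality gives
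$$
\|\Theta-\widetilde\Theta\|\le e^{\Lambda S}\int_0^S\bar\Delta,\qquad
|\mathcal E_{L,M}(s)-\mathcal E_{L,\infty}(s)|\le X:=e^{\Lambda S}\Big(\bar\Delta(s)+\int_0^S\bar\Delta\Big).
$$
If $X\le\epsilon/2$, the distance never reaches $1$, so these bounds hold on all of $[0,S]$. Since $\mathbb EX^2\le e^{\Lambda S}/M$ after enlarging $\Lambda$, Markov's inequality proves (a).

*(b)* Set $R=D_\infty(S)$ and $\Lambda=e^{CR}$. The infinite-width flows $\theta^L,\theta^\infty$ start at distance at most $C/L$. While their distance is at most $1$, Lemma 6 gives $\max_lm_l\le C+\Lambda S$ for $\theta^L$, and hence
$$
\|\nabla E_L(\theta^L)-\nabla E_\infty(\theta^\infty)\|\le\Lambda\|\theta^L-\theta^\infty\|+\Lambda S/L .
$$
Grönwall's inequality bounds the distance by $e^{\Lambda S}/L$. The same bound follows for the difference of the losses and for $|D_L(S)-D_\infty(S)|$. Taking the constant in $Q$ large enough proves (b). ∎

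### A.3 Proofs of Theorem 1 and Theorem 3(a)

Theorem 1(b) follows from Proposition 5(a), because $D_L(S)\le C\sqrt S$ and $S\le e^{2\Phi_L(\sqrt S)}$.

Together, the two parts of the proposition show that (1) is sufficient with
$$
C(S)=\exp\big(Se^{CD_\infty(S)}\big). \tag{9}
$$
This proves Theorem 1(a).

Under the hypothesis of Theorem 3(a), inequalities (7) and (8) and Cauchy–Schwarz give $\int_T^{2T}\|\dot\theta\|\le CT^{(1-\gamma)/2}$ for $T\ge1$. Summing over dyadic intervals gives $D_\infty(S)\le CS^{(1-\gamma)/2}$ if $\gamma<1$, and $D_\infty(S)\le C\log(2+S)$ otherwise. Apply (9) with accuracy $\epsilon/2$. ∎

## B The staircase and the trapping lemma

### B.1 The landscape

We use nonincreasing $C^2$ profiles $h\ge\tilde h\ge0$ on $[-1,\infty)$. Call $r$ a *step* if $\tilde h$ is a positive constant on $[r,3r]$. Two choices are needed.

**One step.** For $r\ge1$, set $h(n)=(5-n/r)_+^3$ and $\tilde h(n)=\chi_0(n/r)$. Here $\chi_0$ is a fixed smooth nonincreasing function, equal to $1$ up to $3$ and to $0$ from $4$ on. The $C^2$ norms are bounded independently of $r$.

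**Infinitely many steps.** For $\nu>0$, set $h(n)=(2+n)^{-\nu}$ and $\tilde h=h\circ\vartheta$. The function $\vartheta$ equals $4$ on $[-1,1]$ and $4^{j+1}$ on $[4^j,3\cdot4^j]$ for $j\ge0$. Join these values by rescaled copies of one smooth increasing transition. Then $\vartheta(n)\ge n$, and $\vartheta',\vartheta''$ are bounded. Each $r=4^j$ is a step, with $\tilde h(3r)=(2+4r)^{-\nu}$.

Fix smooth even functions $\chi,A$, nonincreasing on $[0,\infty)$, such that:

- $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$;
- $A(v)=2-v^2/100$ on $[0,9]$ and $A=1$ on $[11,\infty)$.

Define
$$
\Psi(n,v)=A(v)\big[\chi(v)h(n)+(1-\chi(v))\tilde h(n)\big],\qquad P=\tfrac12\Psi^2 .
$$
Cut off $\Psi$ smoothly within $-1<n<-1/2$ and extend it by zero to the left. Put $\phi(u,v)=\Psi(\log u,v)$ for $u>0$, and $\phi=0$ otherwise. Both $\Psi$ and $\phi$ have bounded $C^2$ norm and are even in $v$.

For $n,v\ge0$, the definition gives:

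- **(P1)** $P$ is nonincreasing in each variable, and $P\ge\tilde h(n)^2/2$.
- **(P2)** $-\partial_vP\ge-AA'\tilde h^2\ge\tilde h(n)^2v/50$ for $v\le9$, and $\partial_vP=0$ for $v\ge11$.
- **(P3)** If $r$ is a step, then $\partial_nP=0$ for $n\in[r,3r]$ and $v\ge2$.

### B.2 The trapping lemma

In each example, $\lambda$ will measure progress along the ramp and $B$ the sideways displacement. The sideways force is $G$, and $K$ is the factor by which the network amplifies it. Differential inequalities are understood almost everywhere.

**Lemma 7.** *For each $C_1\ge1$, the following holds for all sufficiently large $r$. Let $\lambda,B$ be Lipschitz and $G\ge0$, $K\ge1$ continuous on $[0,T]$, with $\lambda(0)\le1$ and $B(0)\ge\exp(-e^{r/6})$. Suppose:*

- *(a) $|\lambda(s)-\lambda(s')|\le C_1\sqrt{(1+s)(s-s')}$ for $s'\le s$, and $e^\lambda\le C_1(1+s)^2K$;*
- *(b) $\dot B\ge KG-\alpha B$, where $\alpha(s)=C_1(1+s)e^{-s}$;*
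- *(c) $G\ge e^{-r/24}B$ when $B\le4$ and $\lambda\le2r$, and $G=0$ when $B\ge12$;*
- *(d) $\dot\lambda\le C_1KG$ when $B\ge3$ and $r\le\lambda\le2r$.*

*Then $\lambda<2r$ on $[0,T]$.*

*Proof.* Suppose otherwise, and shorten $T$ to the first time $\lambda=2r$. Let $s_1$ be the last earlier time at which $\lambda=r$. By (a), $1+s_1\ge(r-1)/C_1$, so $s_1$ is large. Note that $B>0$ by (b), and that $\int_0^\infty\alpha=2C_1$.

*Step 1: the amplification is large.* On the interval of length $(1+s_1)^{-1}$ ending at $s_1$, condition (a) gives $\lambda\ge r-C_1$. Hence
$$
\int_{s_1/2}^{s_1}K\ge\max\big\{s_1/2,\ ce^r(1+s_1)^{-3}\big\}\ge ce^{r/4}.
$$

*Step 2: $B\ge3$ on $[s_1,T]$.* Suppose $B(s)<3$ at a time in this interval. Let $s'$ be the last earlier time with $B\ge4$, or $0$ if there is none. On $[s',s]$,
$$
\frac{\mathrm d}{\mathrm ds}\log B\ge e^{-r/24}K-\alpha .
$$
If $s'\ge s_1/2$, then $\log B(s)\ge\log4-\int_{s_1/2}^\infty\alpha>\log3$. If $s'<s_1/2$, Step 1 gives
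$$
\log B(s)\ge-e^{r/6}-2C_1+ce^{5r/24}>\log3 .
$$
Both cases are contradictions for large $r$.

*Step 3: the step cannot be crossed.* By (b) and (c), $\frac{\mathrm d}{\mathrm ds}\min(B,12)\ge KG-12\alpha$. Thus $\int_0^TKG\le12(1+2C_1)$. Step 2 and (d) now give
$$
r=\lambda(T)-\lambda(s_1)\le12C_1(1+2C_1),
$$
which is false for large $r$. ∎

### B.3 The initial displacement

Let $\delta$ be Gaussian with mean at least $c/L$ and standard deviation at least $c/\sqrt M$. Its density is at most $C\sqrt M$ everywhere. Maximizing over the variance shows that it is also at most $CL$ on $[-c/(2L),c/(2L)]$. Consequently, for large $N\ge\min(L,M)$ and $r\ge7\log\log N$,
$$
\mathbb P\big(|\delta|<\exp(-e^{r/6})\big)\le\mathbb P(|\delta|<N^{-3})\le1/N. \tag{10}
$$
The condition on the mean is unnecessary when $M\le N$. The bound also holds when $M=\infty$ and $\delta\ge c/L$ is deterministic.

## C Proofs of Theorem 2 and Theorem 3(b)

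### C.1 The problem

Write $z=(w,u,v)$. Take $\mu$ uniform on $[0,1]\times[1,2]\times[-1,1]$, and set
$$
y(x)=x_1,\qquad g(z)=w+\phi(u,v).
$$
For $\theta=(a,b,\beta,\theta_1,\dots,\theta_4)$, with $\theta_1,\theta_3\in\mathbb R^{3\times3}$ and $\theta_2,\theta_4\in\mathbb R^3$, let
$$
f(z,\theta)=\psi_0(|\theta|)\,(0,\ au,\ bu+\beta)+\sigma(\theta_1z+\theta_2)-\sigma(\theta_3z+\theta_4).
$$
Here $\sigma$ is a fixed smoothed ReLU acting componentwise. The function $\psi_0$ is smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Initialize with
$$
a=b=0,\quad\theta_1=\theta_3=0,\quad\theta_2=\theta_4=-20(1,1,1),\quad\beta(t)=\xi+1-2t,
$$
where $\xi$ is standard Gaussian. For Theorem 2(b), use $\beta(t)=\xi$ instead.

This problem is regular:

- The derivative bounds for the first term of $f$ hold because it vanishes for $|\theta|\le1$ and is linear in $\theta$ for $|\theta|\ge2$. For the other terms, use $|\sigma''|\le C$ and $\sigma'(x)\le\min(1,C|x|)$.
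- Give mass $1/j$ to each of finitely many points $j\theta^{(i)}$ with $a=b=\beta=0$, and put the remaining mass at $0$. As $j\to\infty$, the averages of $f$ approximate any finite signed sum of ReLU ridge functions in each coordinate. These sums are dense on compact sets (Leshno et al., 1993).
- We have $\partial_wg=1$. The initial paths are $2$-Lipschitz, so limit-admissibility follows from Chebyshev's inequality.

The parameters $\theta_1,\dots,\theta_4$ have zero loss gradient. They are only multiplied by $q(s)=\exp(-2\kappa(1-e^{-s}))\ge e^{-2}$. Hence $\psi_0=1$ and the $\sigma$ terms cancel throughout training.

### C.2 The reduced flow

Let $a_l,b_l,\beta_l$ denote averages over layer $l$, and put
$$
\Pi_l=\prod_{j<l}(1+a_j/L),\qquad\lambda=\log\Pi_L,\qquad B_0=\frac1L\sum_l\beta_l,\qquad B_1=\frac1L\sum_lb_l\Pi_l .
$$
The cost is exactly
$$
E=\mathbb E_x\,P(\lambda+\log x_2,\ x_3+V),\qquad V=B_0+x_2B_1 .
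$$
With $F=-\partial_\lambda E$ and $G_i=-\partial_{B_i}E$, equation (3) becomes
$$
\begin{aligned}
\dot a_l&=\frac{F+G_1L^{-1}\sum_{j>l}b_j\Pi_j}{1+a_l/L}-2\kappa e^{-s}a_l,\\
\dot b_l&=G_1\Pi_l-2\kappa e^{-s}b_l,\\
\dot B_0&=G_0-2\kappa e^{-s}B_0 .
\end{aligned} \tag{11}
$$
The initial displacement is $\delta=B_0(0)=\bar\xi+1/L$, where $\bar\xi$ is the sample mean. For Theorem 2(b) it is $\bar\xi$. Reflecting $(b,\beta)$ if necessary, assume $\delta\ge0$.

For $V\ge0$, integration in $x_3$ gives
$$
G_i=\frac12\,\mathbb E_{x_2}\Big[x_2^i\int_{|V-1|}^{V+1}-\partial_vP(\lambda+\log x_2,v)\,\mathrm dv\Big]. \tag{12}
$$
On the orthant $a_l,b_l,B_0\ge0$, we therefore have $0\le F\le C$ and $0\le G_0\le G_1\le2G_0\le C$. By (11), this orthant is invariant.

**Lemma 8.** *If $r$ is a sufficiently large step and $|\delta|\ge\exp(-e^{r/6})$, then $\mathcal E_{L,M}(s)\ge\tilde h(3r)^2/2$ for all $s$.*

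*Proof.* We verify Lemma 7 with
$$
B=B_0+B_1,\qquad G=G_0,\qquad K=1+\frac1L\sum_l\Pi_l^2 .
$$

Since $B\le V\le2B$, formula (12) and (P2) give $G\ge\tilde h(3r)^2B/50$ when $B\le4$ and $\lambda\le2r$. They also give $G=0$ when $B\ge12$. For either choice of profiles, (c) follows when $r$ is large.

It follows that $G_1B_1\le24G$, so both $\dot a_l$ and $\dot\lambda$ are at most $F+24G$. By (P3), $F=0$ when $B\ge3$ and $r\le\lambda\le2r$. This proves (d). It also shows that $a_l,\lambda\le Cs$.

Using $x/(1+x)\le\log(1+x)$ in (11), we obtain $\dot\Pi_l/\Pi_l\ge-2e^{-s}\lambda$. Thus $|\dot\lambda|\le C$, and
$$
\dot B\ge KG-2e^{-s}(1+\lambda)B,\qquad e^\lambda=1+\frac1L\sum_la_l\Pi_l\le1+Cs\sqrt K .
$$
These give (a) and (b), with $C_1$ independent of $r$. Lemma 7 yields $\lambda+\log x_2\le3r$ at all times, and (P1) finishes the proof. ∎

If $\delta=0$, then $b_l=B_0=0$ at all times and the $a_l$ are equal. In that case
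$$
E=\tfrac12\,\mathbb E A(x_3)^2\;\mathbb E\,h(\lambda+\log x_2)^2,\qquad
\dot\lambda\ge Fe^{-2\lambda/L}-2\kappa e^{-s}\lambda, \tag{13}
$$
with equality in the second relation when $L=\infty$. All the limiting flows in Theorems 2 and 3(b) have $\delta=0$.

### C.3 Proof of Theorem 2

Use the one-step profiles. Let $L_*$ be the depth of the limiting flow, so $L_*=\infty$ in (a) and $L_*=L$ in (b). Put $T_r=r^2e^{9r/L_*}$.

For $r\ge3$ and $\lambda\le9r/2$, equation (13) gives $F\ge c/r$ and
$$
\dot\lambda\ge cr/T_r-9re^{-s}.
$$
After time $CT_r$, the right side is at least $cr/(2T_r)$. Hence there is an absolute constant $C_2$ such that $\lambda\ge9r/2$ for all $s\ge C_2T_r$. At these times, $E\le2\cdot2^{-6}=1/32$.

Choose $r=c_1\Phi_{L_*}(\sqrt S)$, where $c_1\le1/9$ and $C_2c_1^2\le1$. The inequality $\log(1+X)\le X/\sqrt{1+X}$, with $X=\sqrt S/L_*$, gives $T_r\le c_1^2S$. This bound is immediate when $L_*=\infty$. Thus the limiting loss is at most $1/32$ from time $S$ on.

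Since $r\ge c_1\log(1+\sqrt S)$, it is large when $S\ge S_0$, uniformly in $L_*$. Apply (10) and Lemma 8 with $N=\exp_2(r/7)$ and $\tilde h(3r)=1$. This proves (4).

Finally, let $L_*=\infty$. We have $F>0$ for $\lambda<5r$ and $F=0$ for $\lambda\ge5r$. Thus $\lambda/q$ is bounded and nondecreasing, with derivative $F/q$, which forces $\lambda\to5r$. Here $a=\lambda$, and every other parameter is $q(s)$ times its initial value. The flow therefore converges in Wasserstein-2 distance, uniformly in depth, to a zero-loss state. ∎

### C.4 Proof of Theorem 3(b)

Use infinitely many steps, with $\nu=\gamma/(1-\gamma)$. For the limiting flow, (13) gives
$$
E\asymp(2+\lambda)^{-2\nu},\qquad\frac{\mathrm d}{\mathrm ds}\frac\lambda q\asymp(2+\lambda/q)^{-2\nu-1}.
$$
Hence $2+\lambda\asymp(1+s)^{1/(2\nu+2)}$ and $E\asymp(1+s)^{-\gamma}$.

For the finite network, choose a step $r=4^j$ in $[7\log\log N,\ 28\log\log N)$. Then (10) and Lemma 8 give (5). ∎

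## D Proof of Theorem 4

Both examples use infinitely many steps.

### D.1 A linear readout

The layers perform three tasks in order: shift, amplify, and evaluate $\Psi$. Choose nonzero smooth functions $\psi_1,\psi_2,\psi_3$ with values in $[0,1]$, compactly supported in $(-1,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$, respectively. Require $\psi_1=1$ on $[0,\frac18]$. Let $\varsigma$ be smooth, odd, compactly supported, nonnegative on $[0,\infty)$, and equal to the identity on $[-12,12]$.

Take $\nu=\gamma/(1-\gamma)$, $z=(w,n,v,\tau)$, $x=0$, $y=0$, $g(z)=w$, and
$$
f(z,(a,\beta))=\Big(\psi_3(\tau)\Psi(n,v),\ \ \psi_2(\tau)a,\ \ \psi_1(\tau)\beta+\psi_2(\tau)a\,\varsigma(v),\ \ 1\Big).
$$
Initialize with $a=0$ and $\beta(t)=\xi+\beta_*(t)$, where $\xi$ is standard Gaussian. The function $\beta_*$ is smooth on $[0,1]$, vanishes for $t\ge1/8$, and satisfies $\beta_*(0)=1$ and $\int\beta_*=0$. Assumption 3.1 holds.

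Let $\langle\cdot\rangle$ denote the average over layers and neurons, with $\psi_i$ evaluated at $\tau_l=l/L$. Again $a_l$ is the average over layer $l$. Put
$$
\lambda=\langle\psi_2a\rangle,\qquad b=\langle\psi_1\beta\rangle,\qquad J=\prod_l(1+\psi_2a_l/L),\qquad B=Jb .
$$
For large $L$, all $\langle\psi_i\rangle$ and $\langle\psi_i^2\rangle$ are bounded below. By the trapezoidal rule, $\delta=b(0)$ has mean $1/(2L)+O(L^{-2})$, so (10) applies. By symmetry, assume $\delta>0$.

Suppose $a_l,b\ge0$. If $B\le12$, then $v_L=B$. Otherwise $v_L>12$, because $v_l$ is nondecreasing during amplification. By (P2), in both cases
$$
E=\langle\psi_3\rangle^2P(\lambda,B).
$$
With $F=-\partial_\lambda E$ and $H=-\partial_BE$, the flow is
$$
\dot b=\langle\psi_1^2\rangle HJ,\qquad\dot a_l=\psi_2\Big(F+\frac{HB}{1+\psi_2a_l/L}\Big).
$$
It preserves $a_l,b\ge0$.

Choose $r$ as in Section C.4, and take $G=\langle\psi_1^2\rangle H$ and $K=J^2$. Then $\dot B\ge KG$ and $0\le\dot\lambda\le C(F+G)$. With (P2) and (P3), this verifies every hypothesis of Lemma 7 except the bound on $e^\lambda$.

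While all $a_l\le L$, the flow equations give $\dot a_l\le C\dot\lambda$, and hence $a_l\le C\lambda$. Since $r\le28\log\log L$, this keeps $a_l<L$ up to the first time $\lambda=2r$. On that interval, $\log(1+x)\ge x/2$ for $x\in[0,1]$ gives $K\ge e^\lambda$. Lemma 7 and (P1) prove (5).

In the limiting flow, $b=0$ and $\dot\lambda=F\int_0^1\psi_2^2$. The calculation in Section C.4 gives $E\asymp(1+s)^{-\gamma}$. ∎

### D.2 The conventional block

Write $z=(u,v)$, $\zeta=(u,v,1)$, $U=(U^u,U^v)$ and $W=(W^u,W^v,W^b)$. Take $x=(1,0)$, $y=0$, $g=\phi$ and $2\nu=\gamma/(1-\gamma)$. Initialize with
$$
U=(1,\xi),\qquad W=(1,0,0),
$$
where $\xi$ is a uniform random sign, constant in depth. The finite-dimensional flow is locally Lipschitz, and (7) and (8) still hold.

With probability at least $1-M^{-1/2}$, we have $|\bar\xi|\ge1/M$. By reflection, assume $\bar\xi>0$. Each layer contains two types of neuron, $(U_\pm,W_\pm)$, with proportions $\rho_\pm=(1\pm\bar\xi)/2$.

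*Step 1: an invariant cone.* Let $\mathcal K$ be the closed convex cone defined in every layer by
$$
|U_-|\le U_+,\qquad|W_-|\le W_+,\qquad U_-^u\ge0,
$$
with absolute values and inequalities taken componentwise. It contains $\theta(0)$. Since $\rho_+>\rho_-$, any two of its elements have nonnegative inner product.

Suppose $\theta\in\theta(0)+\mathcal K$. For $u\ge1$ and $v\ge0$, we have $W_+\cdot\zeta\ge1$, so the plus neuron is in the linear range of $\sigma$ and dominates the minus neuron. Each residual increment and its Jacobian are therefore entrywise nonnegative. By induction, $u_l$ and $v_l$ are nondecreasing in $l$.

For either coordinate vector $e$, it follows that $\pi_l=(\partial z_L/\partial z_{l+1})^\top e\ge e$. The gradient of $e\cdot z_L$ has components
$$
\pi_l\,\sigma(W_\pm\cdot\zeta_l),\qquad(\pi_l\cdot U_\pm)\,\sigma'(W_\pm\cdot\zeta_l)\,\zeta_l, \tag{14}
$$
so it lies in $\mathcal K$. With $F=-\partial_nP$ and $G=-\partial_vP$ evaluated at $(\log u_L,v_L)$,
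$$
\dot\theta=(F/u_L)\nabla u_L+G\,\nabla v_L\in\mathcal K .
$$
Thus $\theta(0)+\mathcal K$ is invariant.

Put $B=v_L$ and $K=\|\nabla v_L\|^2$. Then $B(0)\ge1/M$ and $\dot B\ge KG$. By (14),
$$
K\ge1+\frac1L\sum_l\sum_\pm\rho_\pm\,\sigma(W_\pm\cdot\zeta_l)^2. \tag{15}
$$

*Step 2: estimates while $B\le12$.* By (14), $\dot W_+$ is a nonnegative multiple of $\zeta_l$, and $|U_+|^2-|W_+|^2=1$ is conserved. Hence $W_+^v\le12W_+^u$ and $W_+^b\le W_+^u$. With (15), this gives $\|\theta\|^2\le CK$.

Define
$$
a_l=\sum_\pm\rho_\pm U_\pm^u\max(W_\pm^u,0)\ge\tfrac12U_+^uW_+^u,
$$
and define $\Pi_l$ and $\lambda$ from these numbers as in Section C.2. Set $\iota=W_+^vv_l+W_+^b\le145W_+^u$.

The quantity $\sigma(W_\pm\cdot\zeta_l)-\max(W_\pm^u,0)u_l$ equals $\iota$ for the plus neuron and lies in $[-\iota,\iota+\frac12]$ for the minus neuron. Therefore
$$
0\le L(u_{l+1}-u_l)-a_lu_l\le292\,a_l .
$$
Divide by $L\Pi_{l+1}$ and sum, using $a_l/(L\Pi_{l+1})=1/\Pi_l-1/\Pi_{l+1}$. We obtain $\Pi_L\le u_L\le293\,\Pi_L$, so
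$$
\lambda\le\log u_L\le\lambda+6. \tag{16}
$$

*Step 3: trapping.* Choose $r$ as in Section C.4, with $N=M$. Cauchy–Schwarz and (15) give
$$
|\dot\lambda|\le\|\theta\|\,\|\dot\theta\|,\qquad u_L\le1+\|\theta\|\sqrt K .
$$
With (8) and (16), these prove condition (a) of Lemma 7. Step 1 gives (b), and (P2) gives (c). In the region specified in (d), properties (P3) and (16) give $F=0$. There,
$$
\dot\lambda\le\|\theta\|\,G\sqrt K\le CKG .
$$

Lemma 7 shows that $\log u_L<2r+6<3r$ while $B\le12$. If $B$ reaches $12$, it stays at least $12$. The gradient then vanishes whenever $\log u_L\in[r,3r]$, so this interval cannot be crossed. Hence $E\ge\frac12(2+4r)^{-2\nu}$ at all times, which is the claimed bound.

*Step 4: the limiting flow.* For $L=M=\infty$, the flow is locally Lipschitz on bounded parameter functions, and $\rho_+=\rho_-$. It preserves the configuration in which $v\equiv0$, $U^v=\xi$, $W^v=0$, and the two types share their remaining parameters. Denote these by $U=U^u$, $W=W^u$ and $b=W^b$. Then $\partial_tu=U(Wu+b)$.

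Put $\Pi(t)=\exp\int_0^tUW$ and $j(t)=\Pi(1)/(\Pi(t)u(1))$. The flow is
$$
\dot U=Fj\,(Wu+b),\qquad\dot W=FjUu,\qquad\dot b=FjU .
$$
It follows that $W\ge1$, $0\le b\le W$ and $U^2=W^2+b^2$. Moreover,
$$
u(t)/\Pi(t)=1+\int_0^tUb/\Pi\in[1,2],
$$
so $ju\asymp1$. In particular, $\dot W\le CW$ and the solution is global.

For $n=\log u(1)\ge1$, we obtain
$$
\dot n=F\int_0^1j^2\big[(Wu+b)^2+U^2(u^2+1)\big]\mathrm dt\asymp F\int_0^1UW\,\mathrm dt\asymp Fn\asymp n^{-2\nu}.
$$
Thus $n\asymp(1+s)^{1/(2\nu+1)}$ and $E\asymp n^{-2\nu}\asymp(1+s)^{-\gamma}$. ∎
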